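\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sJ}{\mathsf{J}}
\newcommand{\sR}{\mathsf{R}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{\bf The computational complexity of invariant quantile regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
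Invariant quantile regression separates causal from endogenous covariates by comparing environments. Its existing guarantees concern the global minimizer of a criterion over $2^p$ supports. We determine how much computation the problem requires, for sub-Gaussian covariates, a fixed parameter ball and fixed, known curvature bounds. First, if the endogeneity of every endogenous variable varies more across environments, in relative terms, than the curvature of the risk does, then a thresholded gradient iteration estimates the invariant parameter in nearly linear time. It needs no further identification condition and attains the sparse regression rate for the per-environment sample size. Second, under the identification condition of Fu and Jiang with a known margin $s$, a branching version costs $2^{O(1/s)}$ times as much. Given enough observations per environment, which may be far fewer than $p$, it attains the pooled sparse rate and excludes all endogenous variables. Under the randomized exponential time hypothesis, the threshold in the first result and the order of the exponent in the second are both sharp. Arbitrarily little beyond the threshold, constant accuracy takes time $2^{\Omega(1/s)}$ in the worst case, already for two Gaussian environments. There, polynomial time is possible for margins of order $1/\log p$ and impossible for margins of smaller order.
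\end{abstract}

\section{Introduction}\label{sec1}

A regression fitted to data from several experiments can be distorted by covariates that are effects of the response. Such covariates help to predict the noise, so pooling the data does not remove them. The invariance principle removes them by requiring the fitted relationship to hold in every environment. \citet{fu2026} carried this principle over to the regression quantiles of \citet{koenker1978}. Their method tolerates heavy-tailed noise and can detect endogeneity that is invisible to covariances.

The obstacle is computation. The theorems of \citet{fu2026} are about a global minimizer of a criterion that depends on the support of its argument. In practice it is sought by enumerating all supports or by a heuristic relaxation. The least squares version of the problem is NP-hard \citep{gu2025fundamental}, which suggests that fast algorithms need structural assumptions beyond identification. NP-hardness, however, does not say how the cost depends on the amount of heterogeneity. In particular, it leaves open whether the problem is hard when the environments differ enough for the statistical theory to give its best rate.

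We show that it is not, and we locate the boundary. Heterogeneity controls the running time as well as the sample size, through two quantities that can be read from the quantile score.

\subsection{Related Work}

Invariant causal prediction \citep{peters2016} tests candidate sets one at a time. The least squares estimator EILLS \citep{fan2024} replaces the tests with a penalized criterion, and \citet{gu2025causality} extend it to nonparametric regression. Both identify the target under weak conditions, and neither comes with a polynomial-time algorithm. The same holds for the kernel-smoothed quantile estimator KS-IQR of \citet{fu2026}. With a bounded parameter space, a constant identification margin and a minimum signal condition, KS-IQR attains the rate $(p/N)^{1/2}$ up to logarithms, where $N$ is the total sample size. It requires more than $p$ observations in each environment. \citet{zhang2026} approach the search over supports by mixed-integer programming.

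Efficient methods use additional structure. The causal Dantzig \citep{rothenhausler2019} and NegDRO \citep{wang2024} assume additive interventions. \citet{gu2025fundamental} compute a weighted lasso whose weights come from all subsets of size at most $k$. This takes time $p^{O(k)}$ and requires every causal variable to belong to an invariant set of that size. They also prove the NP-hardness result mentioned above, and show that it persists for margins of order $p^{-\epsilon}$, for every fixed $\epsilon>0$. To our knowledge, the complexity for larger margins has not been determined, either for means or for quantiles.

Several of our tools are borrowed. Penalizing each coefficient by a measure of its instability is the idea of \citet{gu2025fundamental}, and \citet{parascandolo2021} mask gradient coordinates on which the environments disagree. Hard thresholding at an enlarged sparsity level follows \citet{jain2014}, and bounded search trees are standard in parameterized complexity \citep{downey2013}. Our reduction represents a clause by its satisfying assignments, as \citet{gu2025fundamental} do. The use of stable formulas to prove the hardness of well-posed instances is due to \citet{friggstad2019}.

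\subsection{Model Formulation and Our Contributions}

In each environment $e$ of a finite set $\cE$ with $|\cE|\ge2$, we observe $n$ copies of $(x^{(e)},y^{(e)})\in\mathbb{R}^p\times\mathbb{R}$. One coordinate of $x^{(e)}$ may be an intercept. For a fixed $\tau\in(0,1)$, the invariant quantile regression (IQR) model is
\begin{equation}\label{model}
y^{(e)}=\beta^{*\top}x^{(e)}+\varepsilon^{(e)},\qquad \Prob\big(\varepsilon^{(e)}\le0\mid x^{(e)}_{S^*}\big)=\tau\quad\text{for all }e\in\cE,
\end{equation}
where $S^*=\supp(\beta^*)$. Covariates outside $S^*$ may depend on the noise. Put $N=n|\cE|$, and let $k_0\in[p]$ be a known upper bound on $|S^*|$. Our results assume sub-Gaussian covariates, a bounded parameter and curvature bounds (Assumptions~\ref{a1} and~\ref{a2}), with constants that are fixed and known.

\begin{itemize}
\item \textbf{A threshold for nearly linear time.} Let $\vartheta^*$ be the largest ratio of the absolute mean to the standard deviation, across environments, of the endogeneity of a variable. Let $\mu$ be the pooled curvature and $L$ its variation across environments. If $\vartheta^*L<\mu$, then $\beta^*$ is identified, and $O(Np\log N)$ operations estimate it at the rate $\{(k_0\log(ep/k_0)+\log|\cE|)/n\}^{1/2}$ (Theorem~\ref{t1}). The number of endogenous variables is unrestricted.

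\item \textbf{Tractability from identification alone.} Suppose the identification condition of \citet{fu2026}, in unsmoothed form, holds with a known margin $s\le1$, and $n\gtrsim\{k_0\log(ep/k_0)+\log|\cE|\}/s$. Then $2^{O(1/s)}Np\log N$ operations give the rate $\{k_0\log(ep/k_0)/N\}^{1/2}$ and exclude every endogenous variable (Theorem~\ref{t2}). For a constant margin, this replaces the search over $2^p$ supports by a nearly linear-time computation. It also covers $p\gg n$ and involves no bandwidth.

\item \textbf{Matching lower bounds.} Under the randomized exponential time hypothesis, for every $\Gamma>1$, constant accuracy takes worst-case time $2^{\Omega(1/s)}$ on a class of Gaussian models with $\vartheta^*L\le\Gamma\mu$ (Theorem~\ref{t3}). On this class, polynomial time ends at $s\asymp1/\log p$. Unless $\mathrm{NP}=\mathrm{RP}$, the problem also stays hard when the ratio of bias to heterogeneity, which sets the penalty level of EILLS, is bounded by a large constant.
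\end{itemize}

\noindent\textbf{Notation:} We write $[p]=\{1,\dots,p\}$, $u_+=\max(u,0)$ and $\avg_e=|\cE|^{-1}\sum_{e\in\cE}$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The vector $v_S$ agrees with $v$ on $S$ and vanishes elsewhere. The standard normal density and distribution function are $\phi$ and $\Phi$, and $z_\tau=\Phi^{-1}(\tau)$. The letter $K$ denotes constants that may change from line to line. All proofs are in the Supplementary Material.

\section{Problem Setup and Score Heterogeneity}\label{sec2}

\subsection{Endogeneity and Its Dispersion}

The quantile score in environment $e$, its pooled version, and its dispersion in coordinate $j$ are
\begin{gather*}
g^{(e)}(\beta)=\E\big[\{\one(y^{(e)}\le\beta^\top x^{(e)})-\tau\}x^{(e)}\big],\qquad g(\beta)=\avg_e g^{(e)}(\beta),\\
d_j(\beta)=\big[\avg_e\{g^{(e)}_j(\beta)-g_j(\beta)\}^2\big]^{1/2}.
\end{gather*}
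Put $\iota=g(\beta^*)$ and $d_j^*=d_j(\beta^*)$. Model \eqref{model} gives $\iota_j=d_j^*=0$ for $j\in S^*$. Following \citet{fu2026}, we call $\iota_j$ the endogeneity of variable $j$ and $G=\{j:\iota_j\ne0\}$ the endogenous set.

\begin{definition}[Persistence Ratio]
The persistence ratio is $\vartheta^*=\max_{j\in G}|\iota_j|/d_j^*\in[0,\infty]$, with $\vartheta^*=0$ if $G=\emptyset$.
\end{definition}

Thus $1/\vartheta^*$ is the smallest coefficient of variation of an endogeneity. With two environments, $\vartheta^*<1$ means that every endogeneity changes sign. Our results allow larger values.

\subsection{The Identification Margin}

Fix a radius $r>0$ and let $\Theta=\{\beta:\|\beta\|\le r\}$. The invariance penalty of \citet{fu2026} and its margin are
\[
\sJ(\beta)=\sum_{j\in\supp(\beta)}\avg_e\, g_j^{(e)}(\beta)^2,\qquad s_-=\inf\{\sJ(\beta):\beta\in\Theta,\ \supp(\beta)\cap G\ne\emptyset\},
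\]
with $\inf\emptyset=\infty$. They state their identification condition for scores smoothed with a bandwidth $h$. Under their regularity conditions, smoothing changes $\sqrt{s_-}$ by $O(h)$. We also use the ratio of bias to heterogeneity,
\[
\gamma_0=\sup\big\{\|\iota_{\supp(\beta)}\|^2/\sJ(\beta):\beta\in\Theta,\ \supp(\beta)\cap G\ne\emptyset\big\}.
\]
Up to constants and smoothing, this is the first term of the critical penalty level of KS-IQR. It is the quantile counterpart of the critical level of EILLS.

\section{Heterogeneity-Thresholded Invariant Quantile Regression}\label{sec3}

Let $\hat g^{(e)}$, $\hat g$, $\hat d_j$ and $\hat\sJ$ be the sample versions of the quantities above. Let $\hat\sR(\beta)$ be the average of $\rho_\tau(y-\beta^\top x)$ over all $N$ observations, where $\rho_\tau(u)=u\{\tau-\one(u<0)\}$.

A pooled gradient step of size $\eta$ moves $\beta^*$ to $\beta^*-\eta\iota$. If $\vartheta\ge\vartheta^*$, soft thresholding coordinate $j$ at $\eta\vartheta d_j^*$ moves it back exactly. The threshold is zero on $S^*$ and at least $\eta|\iota_j|$ elsewhere. Since $d_j^*$ is unknown, we evaluate the dispersion at the current iterate. Variables too persistent to be removed in this way are handled by guessing, one bit for each coordinate that becomes large.

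\medskip
\noindent\textbf{The iteration $\mathrm{HT}(\vartheta,a,D_0)$.} The other inputs are a step size $\eta$, a sparsity level $k$, a number of steps $T$ and a string of bits. Start from $\beta^0=0$ and $D=D_0$. For $\ell=0,\dots,T-1$, do the following.
\begin{enumerate}
\item Compute $z=\beta^\ell-\eta\hat g(\beta^\ell)$.
\item Examine, in increasing order, each $j\notin D$ with $|z_j|>\eta a/2$ that has not been examined before. To examine $j$, read the next bit and add $j$ to $D$ if the bit is $1$. If no bit is left, abandon the run.
\item Set $w_j=0$ for $j\in D$, and $w_j=\operatorname{sign}(z_j)\{|z_j|-\eta\vartheta\hat d_j(\beta^\ell)\}_+$ otherwise.
\item Keep the $k$ entries of $w$ that are largest in absolute value, set the others to zero, and project the result onto $\Theta$. This is $\beta^{\ell+1}$.
\end{enumerate}
The output is $\beta^T$. Each step costs $O(Np)$ arithmetic operations. If $a=\infty$, no bit is read. The \emph{HT-IQR estimator} is the output of $\mathrm{HT}(\vartheta,\infty,\emptyset)$.

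\medskip
\noindent\textbf{The branching HT-IQR estimator.} Given $s>0$ and an integer $B$, it has three stages.
\begin{enumerate}
\item[(i)] Run $\mathrm{HT}(\vartheta,a,\emptyset)$ with each of the $2^B$ strings of length $B$.
\item[(ii)] Among the outputs with $\hat\sJ(\beta)\le s/4$, let $\tilde\beta$ minimize $\hat\sR$. If there is none, put $\tilde\beta=0$.
\item[(iii)] Put $D_0=\{j:\avg_e\hat g_j^{(e)}(\tilde\beta)^2>s/4\}$ and return the output of $\mathrm{HT}(0,\infty,D_0)$.
\end{enumerate}
The bits are attached to coordinates only as the run meets them. This is why $B$ can be chosen independently of $p$ and $k_0$.

\section{Theoretical Analysis}\label{sec4}

\subsection{Nearly Linear Time below the Threshold}

\begin{assumption}\label{a1}
Model \eqref{model} holds with $\beta^*\in\Theta$ and $|S^*|\le k_0$. All observations are independent, and $\E\exp\{(v^\top x^{(e)})^2/\sigma_x^2\}\le2$ for all unit vectors $v$ and all $e\in\cE$.
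\end{assumption}

\begin{assumption}\label{a2}
There are constants $0<\mu\le\Lambda$ and $0<L\le\Lambda$ such that, for every $\beta\in\Theta$ and $\delta=\beta-\beta^*$,
\begin{enumerate}
\item[(i)] $\langle g(\beta)-g(\beta^*),\delta\rangle\ge\mu\|\delta\|^2$;
\item[(ii)] $\avg_e\|g^{(e)}(\beta)-g^{(e)}(\beta^*)\|^2\le\Lambda^2\|\delta\|^2$;
\item[(iii)] $\avg_e\|(g^{(e)}-g)(\beta)-(g^{(e)}-g)(\beta^*)\|^2\le L^2\|\delta\|^2$.
\end{enumerate}
\end{assumption}

Part (iii) follows from (ii) with $L=\Lambda$. It holds with a small $L$ when the Hessians of the risks are similar, so $L/\mu$ acts as a coefficient of variation of the curvature. No moment of the noise is required. The next proposition shows that Assumption~\ref{a2} follows from Assumptions 4.2 and 4.4 of \citet{fu2026}.

\begin{proposition}\label{p1}
Let Assumption~\ref{a1} hold, and let $\avg_e\E[x^{(e)}x^{(e)\top}]\succeq\lambda_LI$ with $\lambda_L>0$. Suppose that the conditional density of $\varepsilon^{(e)}$ given $x^{(e)}$ is at most $f_u$ for every $e$. Suppose also that, under the pooled law, the conditional density of $\varepsilon$ given $x$ is at least $f_l>0$ on $[-u_0,u_0]$ for some $u_0>0$. Then Assumption~\ref{a2} holds with $L=\Lambda=f_u\sigma_x^2$ and with $\mu$ depending only on $(f_l,u_0,\lambda_L,\sigma_x,r)$.
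\end{proposition}

Given $\vartheta\ge0$ and $0<\nu\le\mu-\vartheta L$, we tune the iteration by
\begin{equation}\label{tune}
\eta=\frac{\nu}{\Lambda^2},\qquad \chi=\frac{\eta\nu}{4},\qquad k=\min\{p,\lceil(1+\chi^{-2})k_0\rceil\},\qquad T=\lceil\chi^{-1}\log N\rceil.
\end{equation}
For $t>0$, put $\xi_t=k_0\log(ep/k_0)+t$.

\begin{theorem}[Estimation below the Threshold]\label{t1}
Let Assumptions~\ref{a1} and~\ref{a2} hold. Take $0\le\vartheta<\mu/L$ and $\nu=\mu-\vartheta L$, and suppose $n\ge\xi_t+\log|\cE|$. With probability at least $1-2e^{-t}$, the HT-IQR estimator satisfies
\[
\|\hat\beta-\beta^*\|\le K\sqrt{\frac{\xi_t+\log|\cE|}{n}}+\frac5\nu\Big\{\sum_{j\in G}(|\iota_j|-\vartheta d_j^*)_+^2\Big\}^{1/2}.
\]
It is computed in at most $KNp\log N$ operations. Here $K$ depends only on $(\sigma_x,r,\Lambda,\vartheta,\nu)$. The second term vanishes if $\vartheta\ge\vartheta^*$, and such a choice of $\vartheta$ exists exactly when
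\begin{equation}\label{thr}
\vartheta^*L<\mu.
\end{equation}
\end{theorem}

Condition \eqref{thr} involves no minimum over subsets, and it allows the variation of each endogeneity to be arbitrarily small in absolute terms. Letting $n\to\infty$ shows that it also identifies the parameter. For given constants with $\vartheta L<\mu$, at most one $\beta^*$ satisfies the two assumptions and $\vartheta^*\le\vartheta$.

\subsection{Estimation and Variable Selection under the Identification Condition}

We now drop \eqref{thr} and impose the unsmoothed form of Assumption 4.5 of \citet{fu2026}.

\begin{assumption}[Identification Condition]\label{a3}
We have $s_-\ge s$ for a known $s\in(0,1]$.
\end{assumption}

Take $\vartheta=\mu/(2\Lambda)$ and $\nu=\mu/2$, and use the resulting values \eqref{tune} in both stages (i) and (iii). Call a number $a\in[\vartheta\sqrt s/3,1]$ \emph{admissible} if
\begin{equation}\label{adm}
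|\iota_j|\le\vartheta d_j^*/2\quad\text{for every $j$ with }|\iota_j|<a.
\end{equation}
The number of bits is $B=\lceil64\{(r+\eta\sigma_x)^2+4r^2/\chi\}/(\eta a)^2\rceil$.

\begin{theorem}[Estimation and Selection under Identification]\label{t2}
Let Assumptions~\ref{a1}--\ref{a3} hold. Then $a=\vartheta\sqrt s/3$ is admissible. There is a constant $K$, depending only on $(\sigma_x,r,\mu,\Lambda)$, such that the following holds for every admissible $a$. If $n\ge K(\xi_t+\log|\cE|)/s$, then with probability at least $1-2e^{-t}$ the branching HT-IQR estimator satisfies
\[
\|\hat\beta-\beta^*\|\le K\sqrt{\xi_t/N}\qquad\text{and}\qquad\supp(\hat\beta)\cap G=\emptyset.
\]
On this event, $S^*\subseteq\supp(\hat\beta)$ if $\min_{j\in S^*}|\beta_j^*|>K\sqrt{\xi_t/N}$. The estimator is computed in at most $2^{K/a^2}Np\log N$ operations. In particular, $2^{O(1/s)}Np\log N$ operations suffice.
\end{theorem}

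The margin enters the sample size and the running time, but not the error bound. The exponential factor is caused only by variables whose endogeneity is both weak and persistent. If \eqref{adm} holds with a constant $a$, the time is nearly linear however small the margin is.

\begin{remark}
The proof shows that $|G|\le\sigma_x^2/s$. Enumerating the possible sets $G$ would therefore take time $p^{O(1/s)}$, which is polynomial only for constant margins. Theorem~\ref{t2} removes $p$ from the base of the exponential.
\end{remark}

\subsection{Matching Computational Lower Bounds}

In this subsection an algorithm is a randomized Turing machine. It may request any number of independent observations from each environment, rounded to any precision, and it pays one unit of time per bit received. The randomized exponential time hypothesis (rETH) states that, for some $c>0$, no bounded-error randomized algorithm decides 3-SAT on $m$ variables in time $O(2^{cm})$.

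\begin{theorem}[Sharpness of the Threshold and of the Exponent]\label{t3}
Fix a rational $\tau\in(0,1)$ and any $\Gamma>1$. There are positive constants $\sigma_x,r,\mu,\Lambda,L,\vartheta,c,\bar\gamma$ with $\vartheta L\le\Gamma\mu$ for which the following holds.

Let $\mathcal G$ be the class of two-environment models that satisfy Assumptions~\ref{a1} and~\ref{a2} with these constants and $k_0=p$, and have $\vartheta^*\le\vartheta$. We further require that $(x^{(e)},y^{(e)})$ be Gaussian apart from the intercept, with covariance eigenvalues in $[1/4,2]$, and that $\varepsilon^{(e)}\sim N(-z_\tau,1)$ be independent of $x^{(e)}_{S^*}$. Say that an algorithm solves a model if $\|\hat\beta-\beta^*\|\le c$ with probability at least $2/3$.
\begin{enumerate}
\item[(a)] Under rETH, no algorithm, given $s$, solves all models in $\mathcal G$ with $s_-\ge s$ in time $2^{c/s}p^{O(1)}$.
\item[(b)] Under rETH, if $s_p>0$ and $s_p\log p\to0$, no algorithm solves all models in $\mathcal G$ with $s_-\ge s_p$ in time $p^{O(1)}$.
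\item[(c)] Unless $\mathrm{NP}=\mathrm{RP}$, no algorithm solves all models in $\mathcal G$ with $\gamma_0\le\bar\gamma$ and $s_-\ge c/p$ in time $p^{O(1)}$.
\end{enumerate}
\end{theorem}

Thus the right side of \eqref{thr} cannot be multiplied by any constant larger than one. Theorem~\ref{t2} solves the models in $\mathcal G$ in polynomial time when $s_-\gtrsim1/\log p$, and by (b) no smaller order suffices. Finite precision does not affect this comparison: on $\mathcal G$, rounding to $O(\log(Np))$ bits adds only negligible terms to the sampling errors in the proofs. Part (c) shows that the margin in Theorem~\ref{t2} cannot be replaced by the ratio $\gamma_0$.

\begin{remark}
In the hard models the entire conditional law of $y$ given $x_{S^*}$ is invariant. The lower bounds therefore apply also to methods that use the mean, several quantile levels or the full distribution. The construction also shows that, without Assumption~\ref{a3}, $\beta^*$ is not identified in $\mathcal G$. So \eqref{thr} is sharp for identification as well.
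\end{remark}

\begin{remark}
The proofs of Theorems~\ref{t1} and~\ref{t2} use the loss only through Assumption~\ref{a2}, a bound on the scores at $\beta^*$, their vanishing on $S^*$, and the deviation bounds \eqref{event}. For the squared loss with sub-Gaussian noise and well-conditioned covariances, the first three are immediate. The last follows from Bernstein's inequality and a net argument. Both theorems thus carry over to the model of \citet{fan2024} with a bounded parameter.
\end{remark}

\section{Illustration}\label{sec5}

The following model has arbitrarily many endogenous variables, and its second moments show no heterogeneity. Let $U\sim N(0,1)$, and let $x_P$ and $W$ be standard normal vectors of any dimensions, all independent. Put $H(u)=\sqrt{1+u^2}-\E\sqrt{1+U^2}$. In the two environments, labelled $+$ and $-$, set $x=(1,x_P,x_G)$ and
\[
y\gets\beta_P^{*\top}x_P+U-z_\tau,\qquad x_G\gets\theta\{U\pm H(U)\}+W,
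\]
where $\|\beta_P^*\|\le r$ and all entries of the vector $\theta$ are nonzero.

\begin{proposition}\label{p2}
For $\tau\ne1/2$ there is $\theta_0>0$, depending only on $(\tau,r)$, with the following property. If $\|\theta\|\le\theta_0$, then Assumptions~\ref{a1} and~\ref{a2} hold with constants depending only on $(\tau,r)$, and $\vartheta^*L\le\mu/2$.
\end{proposition}

HT-IQR therefore estimates $\beta^*$ in nearly linear time. In contrast, $H$ is even and has mean zero, so $(x,y)$ has the same second moments in both environments. Every subset of covariates then has invariant least squares coefficients. At every penalty level, the population EILLS solution is the pooled least squares fit, whose bias is of order $\|\theta\|$.

\section{Conclusion}\label{sec6}

Under fixed regularity constants, the cost of invariant quantile regression is governed by the heterogeneity of the quantile score. It is nearly linear when every endogeneity varies more than the curvature, in the sense of \eqref{thr}. Beyond that threshold it is exponential in the reciprocal of the identification margin, and under rETH this is unavoidable in the worst case.

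Several questions remain. The estimators use known curvature bounds, and the constant in the exponent of Theorem~\ref{t2} has not been optimized. We have not studied their numerical performance. It would also be useful to obtain the pooled rate in Theorem~\ref{t1} when the number of environments grows.

\appendix
\section*{Supplementary Material}
\section{Proofs}

\subsection{Proof of Proposition~\ref{p1}}

Assumption~\ref{a1} gives $\E(v^\top x^{(e)})^2\le\sigma_x^2$ and $\E(v^\top x^{(e)})^4\le2\sigma_x^4$ for unit $v$. Conditioning on $x^{(e)}$,
\[
|v^\top\{g^{(e)}(\beta)-g^{(e)}(\beta^*)\}|\le f_u\E|\delta^\top x^{(e)}||v^\top x^{(e)}|\le f_u\sigma_x^2\|\delta\|.
\]
This gives (ii) and (iii). For (i), put $X=\delta^\top x$ under the pooled law and $M=2\sigma_x^2/\sqrt{\lambda_L}$. The fourth moment bound gives $\E[X^2\one(|X|\le M\|\delta\|)]\ge\lambda_L\|\delta\|^2/2$. Since $\|\delta\|\le2r$,
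\[
\langle g(\beta)-g(\beta^*),\delta\rangle\ge f_l\E[|X|\min(|X|,u_0)]\ge\frac{f_l\lambda_L}{2}\min\Big(1,\frac{u_0}{2rM}\Big)\|\delta\|^2.
\]
This proves the proposition. \qed

\subsection{Sampling Error and Contraction}

\begin{lemma}\label{l1}
Let Assumption~\ref{a1} hold, let $k$ be given by \eqref{tune}, and let $n\ge\xi_t+\log|\cE|$. There is $K_1\ge1$, depending only on $(\sigma_x,\chi)$, such that the following holds with probability at least $1-2e^{-t}$. For all $\beta$ with at most $2k$ nonzero entries and all $I\subseteq[p]$ with $|I|\le2k$,
\begin{equation}\label{event}
\begin{aligned}
\max_e\|\{\hat g^{(e)}(\beta)-g^{(e)}(\beta)\}_I\|&\le\zeta:=K_1\sqrt{(\xi_t+\log|\cE|)/n},\\
\|\{\hat g(\beta)-g(\beta)\}_I\|&\le\bar\zeta:=K_1\sqrt{\xi_t/N}.
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
Consider $M$ independent observations, possibly from different environments, and put $k'=\min(2k,p)$. Fix a unit vector $v$ and a set $S$ of size $k'$. Let $Z$ be the supremum, over $\beta$ supported in $S$, of the absolute deviation of
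\[
M^{-1}\sum_{i=1}^M\{\one(y_i\le\beta^\top x_i)-\tau\}v^\top x_i
\]
from its mean. Put $F^2=M^{-1}\sum_i(v^\top x_i)^2$.

The sets $\{y\le\beta^\top x\}$ form a class of VC dimension at most $k'+1$. Under the probability measure with weights proportional to $(v^\top x_i)^2$, their $L_2$ covering number at radius $u\in(0,1)$ is therefore at most $(2/u)^{Kk'}$. Let $q\ge2$. By the tail form of Dudley's inequality, the symmetrized supremum has conditional $L_q$ norm at most $KF\sqrt{(k'+q)/M}$ given the data. Both facts are in \citet[Chapter 8]{vershynin2018}. Bernstein's inequality gives $\|F\|_{L_q}\le K\sigma_x(1+\sqrt{q/M})$. By symmetrization and Markov's inequality,
\[
\Prob\big\{Z>K\sigma_x(1+\sqrt{q/M})\sqrt{(k'+q)/M}\big\}\le e^{-q}.
\]
Take a union bound over $S$, over $I$ of size $k'$, and over a $1/2$-net of the unit vectors supported in $I$. There are at most $(ep/k')^{2k'}5^{k'}\le(ep/k')^{4k'}$ choices. For the pooled sample, use $q=4k'\log(ep/k')+t$. For each environment, add $\log|\cE|$ to $q$. The result follows because $k'\log(ep/k')\le Kk_0\log(ep/k_0)$ and $q\le KM$.
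\end{proof}

Call a run \emph{truthful} if the bit read for each examined $j$ is $\one(j\in G)$, with no limit on the number of bits. A run with $a=\infty$ is truthful.

\begin{lemma}\label{l2}
Let Assumptions~\ref{a1} and~\ref{a2} and the bounds \eqref{event} hold, with $0<\nu\le\mu-\vartheta L$ and the tuning \eqref{tune}. Consider the truthful run of $\mathrm{HT}(\vartheta,a,D_0)$, where $D_0\cap S^*=\emptyset$. Put $\Delta_j=(|\iota_j|-\vartheta d_j^*)_+\one(|\iota_j|<a,\ j\notin D_0)$. Then, for $0\le\ell\le T$,
\[
\|\beta^\ell-\beta^*\|\le r(1-\chi)^\ell+\frac5\nu(\bar\zeta+\vartheta\zeta+\|\Delta\|).
\]
\end{lemma}

\begin{proof}
Fix a step. Write $\beta=\beta^\ell$, $\delta=\beta-\beta^*$ and $z^*=\beta^*-\eta\iota$, and put
\[
E_j=|z_j-z_j^*|+\eta\vartheta|\hat d_j(\beta)-d_j^*|.
\]
We first show that
\begin{equation}\label{coord}
|w_j-\beta_j^*|\le E_j+\eta\Delta_j\quad\text{for every }j.
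\end{equation}
If $j\in S^*$, then $j\notin D$, $z_j^*=\beta_j^*$ and $d_j^*=0$, which gives \eqref{coord}. If $j\in D$, then $w_j=\beta_j^*=0$. Now let $j\notin S^*\cup D$, so that $|z_j^*|=\eta|\iota_j|$. Then
\begin{equation}\label{small}
|w_j|\le\{E_j+\eta(|\iota_j|-\vartheta d_j^*)\}_+,
\end{equation}
which gives \eqref{coord} when $|\iota_j|<a$. When $|\iota_j|\ge a$, we have $j\in G\setminus D$, so $j$ has not been examined. Hence
\begin{equation}\label{large}
|w_j|\le|z_j|\le\eta a/2\le|z_j-z_j^*|\le E_j.
\end{equation}
This proves \eqref{coord}.

Next put $\tilde z=\beta-\eta g(\beta)$. Assumption~\ref{a2}(i) and (ii) give
\begin{equation}\label{grad}
\|\tilde z-z^*\|\le(1-2\eta\mu+\eta^2\Lambda^2)^{1/2}\|\delta\|\le(1-\eta\mu+\eta\nu/2)\|\delta\|\le\|\delta\|.
\end{equation}
The standard deviation across environments is a seminorm, and it is bounded by the root mean square. Hence $\|d(\beta)-d^*\|\le L\|\delta\|$ by Assumption~\ref{a2}(iii), and $\|\{\hat d(\beta)-d(\beta)\}_I\|\le\zeta$ for $|I|\le2k$. As $\mu-\vartheta L\ge\nu$, we obtain
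\begin{equation}\label{Ebound}
\|E_I\|\le(1-2\chi)\|\delta\|+\eta(\bar\zeta+\vartheta\zeta)\qquad\text{for }|I|\le2k.
\end{equation}

Let $I_0$ be the set of $k$ indices kept in step 4, and let $I=I_0\cup S^*$. Suppose $k<p$. At least $k-k_0$ indices of $I_0$ lie outside $S^*$. At each of them, $|w_j-\beta_j^*|=|w_j|$ is at least as large as every discarded entry. Therefore
\[
\|w_{S^*\setminus I_0}\|^2\le\frac{k_0}{k-k_0}\|(w-\beta^*)_I\|^2\le\chi^2\|(w-\beta^*)_I\|^2.
\]
It follows that $\|w_{I_0}-\beta^*\|\le(1+\chi)\|(w-\beta^*)_I\|$, and this is trivial if $k=p$. Projection onto $\Theta$ preserves the support and does not increase the distance to $\beta^*$. Since $\chi\le1/4$, \eqref{coord} and \eqref{Ebound} give
\[
\|\beta^{\ell+1}-\beta^*\|\le(1-\chi)\|\beta^\ell-\beta^*\|+\tfrac54\eta(\bar\zeta+\vartheta\zeta+\|\Delta\|).
\]
Iterating, with $\|\beta^0-\beta^*\|\le r$ and $\eta/\chi=4/\nu$, proves the lemma.
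\end{proof}

\subsection{Proof of Theorem~\ref{t1}}

Apply Lemmas~\ref{l1} and~\ref{l2} with $a=\infty$ and $D_0=\emptyset$. We have $(1-\chi)^T\le1/N\le\bar\zeta\le\zeta$, which gives the error bound. There are $T\le K\log N$ steps, each of cost $O(Np)$. \qed

\subsection{Proof of Theorem~\ref{t2}}

Work on the event \eqref{event}. By taking the constant in the sample size condition large, we may assume that $\zeta/\sqrt s$, and hence $\zeta/a$, is smaller than any prescribed positive constant depending on $(\sigma_x,r,\mu,\Lambda)$.

\medskip\noindent\emph{Step 1: admissibility.}
Let $j\in G$, and let $\mathsf e_j$ be the $j$th coordinate vector. For $0<u<1$, the vector $(1-u)\beta^*+ur\mathsf e_j$ lies in $\Theta$ and has support $S^*\cup\{j\}$. Its penalty is therefore at least $s$. Letting $u\downarrow0$ and using Assumption~\ref{a2}(ii), we get
\begin{equation}\label{margin}
\iota_j^2+d_j^{*2}=\avg_e\,g_j^{(e)}(\beta^*)^2\ge s\qquad\text{for }j\in G.
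\end{equation}
If $|\iota_j|>\vartheta d_j^*/2$, then $j\in G$ and $s\le\iota_j^2(1+4/\vartheta^2)\le9\iota_j^2/\vartheta^2$. So $a=\vartheta\sqrt s/3$ is admissible. We also have $\|g^{(e)}(\beta^*)\|\le\sup_{\|v\|=1}\E|v^\top x^{(e)}|\le\sigma_x$. This gives $\|\iota\|\le\sigma_x$ and, with \eqref{margin}, $|G|\le\sigma_x^2/s$.

\medskip\noindent\emph{Step 2: the truthful run reads at most $B$ bits.}
For admissible $a$ we have $\Delta=0$ in Lemma~\ref{l2}. The truthful run of stage (i) thus satisfies
\begin{equation}\label{path}
\|\beta^\ell-\beta^*\|\le r(1-\chi)^\ell+K\zeta,\qquad\text{where }K\zeta\le\eta a/16.
\end{equation}
Suppose that $j$ is examined at step $\ell$. Since $|z_j-\tilde z_j|\le\eta\bar\zeta\le\eta a/4$, we have
\[
|z_j^*|>\eta a/8\qquad\text{or}\qquad|\tilde z_j-z_j^*|>\eta a/8.
\]
The first alternative does not depend on $\ell$, and it holds for at most $64(r+\eta\sigma_x)^2/(\eta a)^2$ indices. By \eqref{grad}, the second holds for at most $64\|\beta^\ell-\beta^*\|^2/(\eta a)^2$ indices. It holds for none unless $\|\beta^\ell-\beta^*\|>\eta a/8$, and in that case \eqref{path} gives $\|\beta^\ell-\beta^*\|\le2r(1-\chi)^\ell$. Summing over $\ell$, the second alternative accounts for at most $256r^2/\{\chi(\eta a)^2\}$ indices.

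Each index is examined at most once, so at most $B$ bits are read. The output $\beta^\circ$ of the truthful run is therefore among the outputs of stage (i), and $\|\beta^\circ-\beta^*\|\le K\zeta$.

\medskip\noindent\emph{Step 3: $\beta^\circ$ passes the test in stage (ii).}
Let $I=\supp(\beta^\circ)$, and let $E$ refer to the last step of the truthful run. By \eqref{Ebound} and \eqref{path}, $\|E_I\|\le K\zeta<\eta a/2$. Take $j\in I\setminus S^*$, so that $w_j\ne0$ and $j\notin D$. By \eqref{large}, $|\iota_j|\ge a$ is impossible. Hence $|\iota_j|\le\vartheta d_j^*/2$ by \eqref{adm}, and \eqref{small} gives $d_j^*\le2E_j/(\eta\vartheta)$. It follows that $\sum_{j\in I}(\iota_j^2+d_j^{*2})\le K\zeta^2$, and so
\[
\hat\sJ(\beta^\circ)^{1/2}\le K\zeta+\Lambda\|\beta^\circ-\beta^*\|+\zeta\le\sqrt s/2.
\]

\medskip\noindent\emph{Step 4: the selected output is accurate.}
Let $\beta$ be any output that passes the test, and put $\delta=\beta-\beta^*$. Then $\beta\in\Theta$ and $\sJ(\beta)^{1/2}\le\sqrt s/2+\zeta<\sqrt s$. By Assumption~\ref{a3}, $\beta$ vanishes on $G$, so $\langle\iota,\delta\rangle=0$. Moreover,
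\[
\hat\sR(\beta)-\hat\sR(\beta^*)=\int_0^1\langle\hat g(\beta^*+u\delta),\delta\rangle\,du.
\]
All points of this segment lie in $\Theta$ and have at most $2k$ nonzero entries. Assumption~\ref{a2} and \eqref{event} give
\[
\frac\mu2\|\delta\|^2-\bar\zeta\|\delta\|\le\hat\sR(\beta)-\hat\sR(\beta^*)\le\frac\Lambda2\|\delta\|^2+\bar\zeta\|\delta\|.
\]
Apply the lower bound to $\tilde\beta$ and the upper bound to $\beta^\circ$. Since $\hat\sR(\tilde\beta)\le\hat\sR(\beta^\circ)$, we obtain $\|\tilde\beta-\beta^*\|\le K\zeta$.

\medskip\noindent\emph{Step 5: the final stage.}
For every $j$,
\[
\Big|\big\{\avg_e\hat g_j^{(e)}(\tilde\beta)^2\big\}^{1/2}-(\iota_j^2+d_j^{*2})^{1/2}\Big|\le\zeta+\Lambda\|\tilde\beta-\beta^*\|<\sqrt s/2.
\]
Hence $D_0\cap S^*=\emptyset$, and $G\subseteq D_0$ by \eqref{margin}. Lemma~\ref{l2}, applied to $\mathrm{HT}(0,\infty,D_0)$, has $\Delta=0$ and gives $\|\hat\beta-\beta^*\|\le r/N+5\bar\zeta/\nu$. The output vanishes on $D_0$, and hence on $G$. The claim about $S^*$ follows from the error bound. There are $2^B+1$ runs and $B\le K/a^2$, which gives the operation count. \qed

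\subsection{Proof of Theorem~\ref{t3}}

A formula below is a conjunction of nonempty clauses with at most three literals each. We use three known facts.

\medskip\noindent\textbf{(F1)} Under rETH there is $c_0>0$ for which the following task has no randomized algorithm with time $O(2^{c_0m})$ and success probability at least $1/2$. The task is to find the solution of a uniquely satisfiable formula with $m$ clauses, in which each variable occurs in at most three clauses.

Indeed, \citet{calabro2008} show that under rETH, 3-SAT on $m'$ variables requires randomized time $2^{\Omega(m')}$ even when at most one solution is promised. For any $\epsilon>0$, the sparsification lemma \citep{impagliazzo2001} writes such a formula, in time $2^{\epsilon m'}m'^{O(1)}$, as a disjunction of at most $2^{\epsilon m'}$ formulas on the same variables with $O_\epsilon(m')$ clauses each. Each of these has at most one solution. Replacing the occurrences of each variable by copies joined in a cycle of implications preserves unique satisfiability and gives (F1).

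\medskip\noindent\textbf{(F2)} \citep{paradise2021} There are constants $b_0$ and $\alpha_0>0$ and a polynomial-time reduction from SAT that preserves the number of solutions and produces formulas with two properties. Each variable occurs in at most $b_0$ clauses. Each assignment violates at least a fraction $\alpha_0u$ of the clauses, where $u$ is its relative Hamming distance from the set of solutions, and $u=1$ if that set is empty. We call such formulas \emph{stable}.

\medskip\noindent\textbf{(F3)} For every $m\ge2$, one can construct in polynomial time a graph on $m$ vertices, of bounded degree, in which every vertex set $V$ contains at least $c'\min(|V|,m-|V|)$ vertices with a neighbor outside $V$. Here $c'>0$ is absolute; see, for example, \citet[Section 2]{dinur2007}.

\medskip\noindent\emph{Step 1: a matrix that encodes the formula.}
Take a formula with $m\ge2$ clauses in which each variable occurs in at most $\max(3,b_0)$ clauses. Join two distinct clauses if they share a variable or are adjacent in the graph of (F3). The resulting graph is connected, and its degrees are at most an absolute constant $\bar d$.

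A \emph{label} of a clause $u$ is an assignment to its variables that satisfies it. Let $q_u\le8$ be the number of labels of $u$. Labels of different clauses are regarded as distinct. Two labels are \emph{compatible} if their clauses are adjacent and they agree on all shared variables. Let $M$ be the adjacency matrix of this relation, so that $\|M\|\le8\bar d$. Let $P$ be block diagonal, with the block $I-\one\one^\top/q_u$ on the labels of $u$. For a rational $\omega>0$ with $8\bar d\omega\le1/16$, put
\[
A=P+\omega M,\qquad v_j=v(u):=1-1/q_u+\omega\deg(u)\quad\text{for each label $j$ of $u$}.
\]
Then $A$ is symmetric, $\|A\|\le1+8\bar d\omega\le2$ and $0\le v_j\le2$.

For a set $S$ of labels, let $k_u$ be the number of labels of $u$ in $S$, and let $n_j$ be the number of labels in $S$ compatible with $j$. For a label $j$ of $u$,
\begin{equation}\label{resid}
(A\one_S-v)_j=-\one(j\notin S)-\frac{k_u-1}{q_u}+\omega\{n_j-\deg(u)\}.
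\end{equation}
If $S^*$ is the set of labels of a solution, then \eqref{resid} with $S=S^*$ is zero on $S^*$ and at most $-1$ elsewhere.

Call $u$ \emph{occupied} if $k_u\ge1$, and \emph{faulty} if \eqref{resid} is nonzero for some label $j\in S$ of $u$. Let $F(S)$ be the number of faulty clauses. For $j\in S$, the expression \eqref{resid} is an integer multiple of $\omega$ if $k_u=1$, and it is at most $-1/16$ if $k_u\ge2$. So every clause with $k_u\ge2$ is faulty, and
\begin{equation}\label{fault}
\|(A\one_S-v)_S\|^2\ge\omega^2F(S).
\end{equation}

Call an occupied clause \emph{sound} if neither it nor any neighbor is faulty. A sound clause $u$ has exactly one label $j$ in $S$. Each neighbor has at most one, and $n_j=\deg(u)$. Hence each neighbor has exactly one label in $S$, and that label is compatible with $j$.

Suppose the formula has a unique solution, with label set $S^*$. If $S\ne\emptyset$ and $F(S)=0$, connectivity shows that all clauses are sound, so $S=S^*$. Therefore
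\begin{equation}\label{one}
F(S)\ge1\quad\text{whenever }S\not\subseteq S^*.
\end{equation}
If the formula is also stable, we claim that
\begin{equation}\label{stable}
|S\setminus S^*|\le KF(S)
\end{equation}
with an absolute constant $K$. At most $(\bar d+1)F(S)$ occupied clauses are not sound, and they include all occupied clauses with an unoccupied neighbor. By (F3), either the occupied or the unoccupied clauses number at most $KF(S)$. In the first case $|S|\le8KF(S)$. In the second case all but $KF(S)$ clauses are sound. The labels of sound clauses agree on shared variables, so they extend to an assignment that violates at most $KF(S)$ clauses. By stability, this assignment differs from the solution in at most $KF(S)$ variables. Each variable occurs in at most $b_0$ clauses, so all but $KF(S)$ sound clauses have their label in $S^*$. This proves \eqref{stable}.

\medskip\noindent\emph{Step 2: the two environments.}
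Let $r\le1/16$ be a positive rational, $\kappa=r/\lceil\sqrt m\,\rceil$ and $\lambda=1/4$. In environment $\pm$, let $(X,Y)$ be centered Gaussian, with $X$ indexed by the labels and
\[
\Sigma^\pm=\Cov(X)=I\pm\lambda A,\quad\Cov(X,Y)=\kappa(\one\pm\lambda v),\quad\Var(Y)=1+\kappa^2\sum_u\{1\pm\lambda v(u)\}.
\]
We have $\|\Cov(X,Y)\|\le4r$ and $1\le\Var(Y)\le1+2r^2$, so the joint covariance has eigenvalues in $[1/4,2]$. It is computable from the formula, whether or not the formula is satisfiable. We may append to $X$ any number of standard normal coordinates that are independent of everything else. Set $x=(1,X)$ and $y=Y-z_\tau$. The sub-Gaussian condition holds with an absolute $\sigma_x$.

For $\beta=(\beta_0,b)$, put
\[
\sigma^2=\Var(Y-b^\top X),\qquad \psi^\pm=\Sigma^\pm b-\Cov(X,Y),\qquad \varsigma=(z_\tau+\beta_0)/\sigma,
\]
where $\sigma$ and $\varsigma$ also depend on the environment. Conditioning on $Y-b^\top X$ and then differentiating gives
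\begin{equation}\label{gauss}
g^\pm(\beta)=\begin{pmatrix}\Phi(\varsigma)-\tau\\ \phi(\varsigma)\psi^\pm/\sigma\end{pmatrix},\quad
\nabla g^\pm(\beta)=\frac{\phi(\varsigma)}{\sigma}\begin{pmatrix}1&-\varsigma\psi^{\pm\top}/\sigma\\-\varsigma\psi^\pm/\sigma&\Sigma^\pm+(\varsigma^2-1)\psi^\pm\psi^{\pm\top}/\sigma^2\end{pmatrix}.
\end{equation}
On $\Theta$ we have $\sigma=1+O(r^2)$, $\|\psi^\pm\|=O(r)$ and $\varsigma=z_\tau+O(r)$. Hence, for a constant $K_2$ depending only on $\tau$,
\[
\|\nabla g^\pm(\beta)-\phi(z_\tau)\operatorname{diag}(1,\Sigma^\pm)\|\le K_2r\,\phi(z_\tau)\qquad\text{for }\beta\in\Theta.
\]
Integrating along segments shows that, for small $r$, Assumption~\ref{a2} holds around any point of $\Theta$ with
\[
\mu=\phi(z_\tau)(1-K_2r),\qquad L=\phi(z_\tau)\{\lambda(1+8\bar d\omega)+K_2r\},\qquad\Lambda=2\phi(z_\tau).
\]
Put $\vartheta=1/\lambda$, and fix $\omega$ and $r$ so small that $\vartheta L\le\Gamma\mu$. These choices depend only on $(\tau,\Gamma)$.

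On the label coordinates,
\begin{equation}\label{psi}
\psi^\pm=b-\kappa\one\pm\lambda(Ab-\kappa v).
\end{equation}
Let $S^*$ be the label set of any solution. Put $b^*=\kappa\one_{S^*}$ and $\beta^*=(0,b^*)\in\Theta$. At $\beta^*$, the vector $\psi^\pm$ vanishes on $S^*$. So $Y-b^{*\top}X$ is independent of $X_{S^*}$, and its variance is $\Var(Y)-b^{*\top}\Cov(X,Y)=1$. Thus \eqref{model} holds with $\varepsilon^\pm\sim N(-z_\tau,1)$.

By \eqref{resid}, \eqref{gauss} and \eqref{psi}, $G$ is the set of labels outside $S^*$, and
\[
|\iota_j|=\phi(z_\tau)\kappa,\qquad d_j^*\ge\lambda\phi(z_\tau)\kappa\qquad\text{for }j\in G.
\]
Hence $\vartheta^*\le\vartheta$, and the model belongs to $\mathcal G$. A formula with two solutions gives two models in $\mathcal G$ with the same data distributions and different parameters. This is the failure of identification noted after the theorem.

\medskip\noindent\emph{Step 3: the margin and the ratio.}
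Suppose the solution is unique. Let $\beta\in\Theta$, let $S$ be the set of labels in its support, and now write $b$ for its label coordinates. The factor $\phi(\varsigma)/\sigma$ is at least some $c_\tau>0$ on $\Theta$. By \eqref{gauss}, \eqref{psi} and $\lambda\|A\|\le1$,
\[
\sJ(\beta)\ge c_\tau^2\big\{\|b-\kappa\one_S\|^2+\lambda^2\|(Ab-\kappa v)_S\|^2\big\}\ge\tfrac12c_\tau^2\lambda^2\kappa^2\|(A\one_S-v)_S\|^2.
\]
Since $\kappa^2\ge r^2/(4m)$, \eqref{fault} and \eqref{one} give $s_-\ge c_1/m$ for a rational $c_1>0$ depending only on $(\tau,\Gamma)$. Moreover, $\|\iota_{\supp(\beta)}\|^2=\phi(z_\tau)^2\kappa^2|S\setminus S^*|$. For a stable formula, \eqref{fault} and \eqref{stable} therefore give $\gamma_0\le\bar\gamma$, with $\bar\gamma$ depending only on $(\tau,\Gamma)$.

\medskip\noindent\emph{Step 4: the reductions.}
Rounded draws from these Gaussian laws can be simulated to total variation error $2^{-i}$ in time polynomial in $p$, $i$ and the precision. An algorithm with time bound $T_0$ can therefore be simulated from the formula alone in time $O((T_0p)^{K_3})$, for a fixed $K_3$, with a loss of at most $1/6$ in success probability.

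Suppose $\|\hat\beta-\beta^*\|\le c$. For each clause, choose the label with the largest estimated coefficient. Every wrong choice contributes at least $\kappa^2/2$ to the squared error. So at most $fm$ choices are wrong, where $f=8c^2/r^2$. Fix $c\le c_1$ so small that
\[
\sum_{i\le fm}\binom mi8^i\le2^{c_0m/2}\ \text{ for all }m,\qquad K_3c/c_1\le c_0/2,\qquad3b_0f<\alpha_0.
\]
If rETH fails, only the last condition is needed.

For (a), take a formula as in (F1), append no coordinates, and run the algorithm with $s=c_1/m$. Here $p\le8m+1$. Then try all changes of at most $fm$ of the chosen labels. This finds the solution with probability at least $1/2$ in time $2^{c_0m/2}m^{O(1)}$, contradicting (F1).

For (b), suppose the running time is $O(p^{C})$. Append coordinates until $p=\lceil2^{c_2m}\rceil$, where $c_2>0$ is rational and $c_2K_3(C+1)\le c_0/2$. For large $m$ we have $p\ge8m+1$ and $s_p\le c_1/m$. The same procedure again contradicts (F1).

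For (c), start from any SAT instance. The randomized reduction of \citet{valiant1986} preserves unsatisfiability, and it turns a satisfiable instance into a uniquely satisfiable one with inverse polynomial probability. Apply (F2) to the result and build the two environments without extra coordinates. In the uniquely satisfiable case, $\gamma_0\le\bar\gamma$ and $s_-\ge c_1/m\ge c/p$.

Run the algorithm up to its time bound and choose labels as above. Give each variable its value in the chosen label of the first clause that contains it. Accept if fewer than $\alpha_0m$ clauses are violated. By (F2), an unsatisfiable instance is never accepted. If the formula is uniquely satisfiable and the algorithm succeeds, at most $3fm$ variables are wrong, so at most $3b_0fm<\alpha_0m$ clauses are violated. Polynomially many repetitions show that $\mathrm{NP}=\mathrm{RP}$. \qed

\subsection{Proof of Proposition~\ref{p2}}

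Put $Q_\pm(u)=u\pm H(u)$, so that $|Q_\pm'|\le2$ and $\E Q_\pm(U)=0$. Model \eqref{model} holds with $\beta^*=(0,\beta_P^*,0)$, and $x$ is sub-Gaussian with an absolute constant when $\|\theta\|\le1$.

Let $h_\tau=\E[H(U)\one(U\le z_\tau)]$. The function $H$ is even, has mean zero and is strictly increasing in $|u|$. Hence $h_\tau\ne0$ for $\tau\ne1/2$. The score of the $j$th coordinate of $x_G$ at $\beta^*$ is $\theta_j\{-\phi(z_\tau)\pm h_\tau\}$, and all other scores vanish. Thus $\vartheta^*=\phi(z_\tau)/|h_\tau|$.

Put $x^\circ=(1,x_P,W)$, which is independent of $U$, and $\bar\theta=(0,0,\theta)$. For $\beta\in\Theta$, put $\delta=\beta-\beta^*$ and $\alpha=\delta^\top\bar\theta$. We have $|\alpha|\le\|\theta\|\|\delta\|\le1/4$ if $\theta_0\le1/(8r)$. Define
\[
F_\pm(t,\alpha)=\Prob\{U-\alpha Q_\pm(U)\le t\},\qquad M_\pm(t,\alpha)=\E\big[Q_\pm(U)\one\{U-\alpha Q_\pm(U)\le t\}\big].
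\]
The event in these expressions is $\{U\le u\}$, where $u$ solves $u-\alpha Q_\pm(u)=t$. We have $|\partial_tu|\le2$ and $|\partial_\alpha u|\le2|Q_\pm(u)|$. Since $(1+Q_\pm^2)\phi$ is bounded, $F_\pm$ and $M_\pm$ are Lipschitz in $(t,\alpha)$ with an absolute constant. Conditioning on $x^\circ$ gives
\[
g^\pm(\beta)=\E\big[\{F_\pm(z_\tau+\delta^\top x^\circ,\alpha)-\tau\}x^\circ\big]+\bar\theta\,\E M_\pm(z_\tau+\delta^\top x^\circ,\alpha).
\]
Let $g^\circ(\beta)=\E[\{\Phi(z_\tau+\delta^\top x^\circ)-\tau\}x^\circ]$ be the score for $\theta=0$. As $\E[x^\circ x^{\circ\top}]=I$, the Lipschitz bounds give
\[
\|g^\pm(\beta)-g^\pm(\beta^*)-g^\circ(\beta)\|\le K\theta_0\|\delta\|.
\]
By Proposition~\ref{p1}, $g^\circ$ satisfies Assumption~\ref{a2} with constants $\mu^\circ$ and $\Lambda^\circ$ depending only on $(\tau,r)$. The model therefore satisfies it with $\mu=\mu^\circ-K\theta_0$, $\Lambda=\Lambda^\circ+K\theta_0$ and $L=K\theta_0$. Taking $\theta_0$ small gives $\vartheta^*L\le\mu/2$. \qed

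\end{document}
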